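# Certifying positive definiteness in sparse covariance regression: the role of pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance matrix that is linear in subject-level covariates must be positive definite over the whole box of covariate values. Kim and Zhang ensure this by requiring the intercept to dominate the sum of the matrix absolute values of the covariate effects. We ask how much this condition gives away when the covariance network is sparse. The loss is the worst-case factor by which valid effects must be divided before the condition holds in some linear coordinates of the response. If all coefficient matrices, including the intercept, are supported on a graph of pathwidth $k$, we prove that the loss is at most $41\sqrt{k+1}$, whatever the numbers of responses and covariates and however ill-conditioned the intercept. Conversely, the loss is bounded over a family of graphs only if their pathwidth is bounded. The square-root order is exact for every forest and every band graph. Among graphs with $p$ vertices and treewidth at most $k$, where $1\le k<p$, the largest loss is of order $\sqrt{k\log(ep/k)}$. These results extend the matrix cube theorem of Ben-Tal and Nemirovski to sparse matrices. For a well-conditioned intercept and effects of maximum degree $\Delta$, the worst-case loss is of order $\sqrt\Delta$ in the best coordinates, but of order $\Delta$ in the original ones.

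## 1 Introduction

Gene co-expression can differ between individuals, and covariance regression relates such differences to genotypes and other covariates. Kim and Zhang (2024) write the covariance matrix of $p$ responses as a linear function of $q$ bounded covariates, with sparse matrix coefficients. Each nonzero entry is then the effect of one covariate on one edge of a network, which makes the model suitable for detecting co-expression quantitative trait loci.

Other formulations are positive definite by construction. They model the matrix logarithm (Chiu et al., 1996), use a quadratic function of the covariates (Hoff and Niu, 2012), or let Cholesky factors vary (Kim and Zhang, 2026). The linear model needs a constraint. Kim and Zhang (2024) give a sufficient condition, assume that the true parameters satisfy it, and shrink their estimates toward it. Their method thus combines a sparse network with a certificate of positive definiteness. This suggests a question that, to our knowledge, has not been studied: *for which networks is the certificate accurate up to a constant factor?*

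The closest work concerns the matrix cube problem, the NP-hard task of deciding whether an affine matrix function is positive semidefinite on a cube. Ben-Tal and Nemirovski (2002) proposed a semidefinite relaxation that loses a factor $O(\sqrt\mu)$, where $\mu$ is the largest rank of the non-intercept coefficients. Helton et al. (2019) proved that their constant is optimal. In terms of the number of covariates, the optimal factor is $\sqrt q$ (Passer et al., 2018). Sparse matrices can have full rank, so even for tridiagonal models these results give only $O(\sqrt{\min(p,q)})$. Sparsity has been used to decompose positive semidefinite matrices and matrix polynomials over chordal graphs (Agler et al., 1988; Zheng and Fantuzzi, 2023). There the relevant parameter is treewidth, and the loss of this certificate is not bounded. Alon et al. (2006) studied how a sparsity graph affects a different relaxation, that of a scalar quadratic form.

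We first show that the condition of Kim and Zhang, optimized over coordinates, is exactly the relaxation of Ben-Tal and Nemirovski. We then answer the question for models whose coefficients, intercept included, are supported on a common graph: the loss is bounded if and only if the pathwidth is bounded. The upper bound is the square root of the pathwidth, with no logarithmic factor and no eigenvalue assumption. It gives a constant for tridiagonal models and recovers the order $\sqrt p$ for dense ones. Bounded treewidth is not enough, since trees can lose a factor of order $\sqrt{\log p}$. For well-conditioned intercepts, we also determine the worst-case cost of staying in the original coordinates.

Section 2 defines the loss, and Section 3 relates it to estimation. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Supplementary Materials at the end.

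## 2 Covariance Regression Models

Write $[q]=\{1,\dots,q\}$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For symmetric $B$, let $|B|=(B^2)^{1/2}$. The letters $c,C$ denote positive absolute constants, $\asymp$ denotes equality up to such constants, and $c_0=\sqrt{\pi/2}$.

A symmetric matrix is *supported on* a graph $G$ with vertex set $[p]$ if its nonzero off-diagonal entries correspond to edges. A *path decomposition* of $G$ is a sequence of vertex sets, called bags, such that every vertex and edge lies in a bag and the bags containing any given vertex are consecutive. The *pathwidth* $\mathrm{pw}(G)$ is the smallest possible size of the largest bag, minus one. The *treewidth* $\mathrm{tw}(G)$ is defined in the same way, with bags indexed by a tree and each vertex occupying a subtree. A *minor* of $G$ is obtained by deleting vertices and edges and contracting edges.

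After rescaling the covariates, the model is
$$
\mathrm{Cov}(y\mid x)=\Sigma(x)=B_0+\sum_{l=1}^q x_lB_l,\qquad x\in[-1,1]^q, \tag{1}
$$
with symmetric $p\times p$ coefficients and $B_0\succ0$. Let $\mathcal B=(B_0,\dots,B_q)$ and $A_l=B_0^{-1/2}B_lB_0^{-1/2}$, and define
$$
\nu(\mathcal B)=\max_{x\in[-1,1]^q}\Big\|\sum_l x_lA_l\Big\|,\qquad 
\tau(\mathcal B)=\min\Big\{t:\sum_{l}|B_l|\preceq tB_0\Big\}.
$$
Sums over $l$ always run over $[q]$. The matrix $\Sigma(x)$ is positive definite on the cube exactly when $\nu<1$. Assumption 2 of Kim and Zhang (2024) is the condition $\tau<1$.

Replacing $y$ by $Ty$, for invertible $T$, replaces each $B_l$ by $TB_lT^\top$. This preserves $\nu$ but not $\tau$. For example, $B_0=\mathrm{diag}(1,\epsilon^2)$ and $B_1=\epsilon(e_1e_2^\top+e_2e_1^\top)$ give $\nu=1$ and $\tau=1/\epsilon$ for $0<\epsilon\le1$. To remove this dependence on units, we set
$$
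\theta(\mathcal B)=\inf_{T\text{ invertible}}\tau(TB_0T^\top,\dots,TB_qT^\top).
$$

**Proposition 1.** *For every model (1),*
$$
\theta(\mathcal B)=\min\Big\{t:\ X_l\succeq\pm B_l\ (l\in[q]),\ \sum_lX_l\preceq tB_0\Big\}
=\sup\Big\|\sum_lA_l\otimes U_l\Big\|. \tag{2}
$$
*The minimum is over $t$ and symmetric $X_l$. The supremum is over all $N$ and all real $N\times N$ matrices with $\|U_l\|\le1$, and it is unchanged if the $U_l$ are required to be symmetric. In particular, $\nu\le\theta\le\tau$.*

The program in (2) is that of Ben-Tal and Nemirovski (2002), and the second equality is known (Helton et al., 2013). The first equality links it to covariance regression.

The condition $\theta\le1$ also has a modeling interpretation. It holds exactly when $\Sigma(x)=\sum_l\Sigma_l(x_l)$ with positive semidefinite summands, as for a sum of independent components that each depend on one covariate. In one direction, take $\Sigma_l(x_l)=X_l+x_lB_l$ after adding the slack to $X_1$. In the other, take $X_l=\{\Sigma_l(1)+\Sigma_l(-1)\}/2$.

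We define the *loss of a network* $G$ as
$$
\Theta(G)=\sup\{\theta(\mathcal B):\ q\ge1,\ B_0,\dots,B_q\text{ supported on }G,\ \nu(\mathcal B)\le1\}.
$$
Taking $B_1=B_0$ shows that $\Theta(G)\ge1$.

## 3 Estimation

Let $\widetilde{\mathcal B}$ be an unconstrained estimate, such as the sparse group lasso estimate of Kim and Zhang (2024). Their final step shrinks the intercept toward the identity and divides every covariate effect by
$$
1+\max\Big\{0,\,-\lambda_{\min}\Big(\widetilde B_0-\sum_l|\widetilde B_l|\Big)\Big\}. \tag{3}
$$
When $\widetilde B_0=I$, this divisor is $\max\{1,\tau(\widetilde{\mathcal B})\}$. Proposition 1 suggests a version that does not depend on coordinates.

> **Algorithm 1: coordinate-free adjustment.**
> **Input:** an estimate $\widetilde{\mathcal B}$ with $\widetilde B_0\succ0$.
> **Step 1:** Compute $\theta(\widetilde{\mathcal B})$ from the semidefinite program in (2).
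> **Step 2:** Return $\widehat B_0=\widetilde B_0$ and $\widehat B_l=\widetilde B_l/\max\{1,\theta(\widetilde{\mathcal B})\}$ for $l\in[q]$.

The output has the same zeros as the input and is positive semidefinite on the cube. The smallest divisor of at least one with this property is $\max\{1,\nu(\widetilde{\mathcal B})\}$. If $\widetilde{\mathcal B}$ is supported on $G$, Algorithm 1 exceeds this ideal divisor by a factor of at most $\Theta(G)$.

## 4 Theoretical Properties

We first allow an arbitrary intercept supported on the network. We then turn to intercepts that are well conditioned but possibly dense.

### 4.1 The loss of a network

Two difficulties arise in bounding $\Theta(G)$. The standardized effects $A_l$ are dense, and their entries need not decay away from the network. In addition, splitting the network recursively at small separators incurs a cost at each of about $\log p$ levels. We choose the splits adaptively and show that the costs of all levels sum to a multiple of the pathwidth.

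**Theorem 1.** *If $B_0\succ0$ and $B_0,\dots,B_q$ are supported on $G$, then*
$$
\theta(\mathcal B)\le41\sqrt{\mathrm{pw}(G)+1}\;\nu(\mathcal B).
$$

The next theorem shows that this order is sharp in several settings.

**Theorem 2.** *Let $1\le k<p$.*

1. *For every forest $G$, $\Theta(G)\asymp\sqrt{\mathrm{pw}(G)+1}$.*
2. *For the band graph on $[p]$, which joins $i\ne j$ when $|i-j|\le k$, $\Theta(G)\asymp\sqrt k$.*
3. *Over graphs with $p$ vertices and treewidth at most $k$, $\max_G\Theta(G)\asymp\sqrt{k\log(ep/k)}$.*
4. *Over planar graphs with $p$ vertices, $\max_G\Theta(G)\asymp p^{1/4}$.*

On a tree, a positive semidefinite matrix is a sum of positive semidefinite $2\times2$ blocks (Agler et al., 1988). One might therefore expect the loss to be bounded. Part 3 with $k=1$ shows that it is not. In fact, pathwidth governs boundedness for all graphs.

**Theorem 3.** *There are absolute constants $c,\alpha>0$ such that every graph satisfies*
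$$
c\{\mathrm{pw}(G)+1\}^{\alpha}\le\Theta(G)\le41\{\mathrm{pw}(G)+1\}^{1/2}.
$$
*Hence $\Theta$ is bounded on a family of graphs if and only if pathwidth is bounded on that family.*

### 4.2 Well-conditioned intercepts

When the eigenvalues of $B_0$ are comparable, local sparsity of the effects suffices. This setting also permits a comparison of $\theta$ with $\tau$.

**Theorem 4.** *Let $B_0\succ0$ have condition number $\kappa$, and let $B_1,\dots,B_q$ be supported on $G$.*

1. *If the edges of $G$ can be oriented with all in-degrees at most $d$, then $\theta\le\kappa(1+\sqrt{2\pi d})\,\nu$.*
2. *If $G$ has maximum degree $\Delta$, then $\tau\le c_0\kappa(\Delta+1)\,\nu$.*
3. *Both orders are attained with $B_0=I$. For every power of two $r\ge2$, there is such a model of maximum degree $2r$ with $\theta\ge c\sqrt r\,\nu>0$. There is another, on an $r$-regular graph with $p=2r^2$ and $q=r^2$, with $\tau\ge r\nu/\sqrt2>0$.*

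Since one may take $d=\Delta$, optimizing the coordinates improves the worst-case order from $\Delta$ to $\sqrt\Delta$.

## 5 Examples

The simulations of Kim and Zhang (2024) use three networks: a path (MA(1)), disjoint cliques of size 10, and disjoint stars (Hub). Their pathwidths are 1, 9 and 1. Components of bounded size are covered by the classical matrix cube theorem. Theorem 1 also covers paths of any length, stars of any size, and chains of overlapping cliques of size 10, with any number of covariates.

For a contrasting case, rescale the effects in the last model of Theorem 4 so that $\nu=1/2$. Every subject then has a covariance matrix with eigenvalues in $[1/2,3/2]$. Even when given the exact parameters, adjustment (3) divides all effects by at least $r/(2\sqrt2)$. Algorithm 1 divides them by at most $1+\sqrt{2\pi r}$. For large $r$, this model violates Assumption 2 of Kim and Zhang, so there is no conflict with their consistency results.

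## 6 Discussion

Our results are deterministic and concern the worst case over coefficients. They apply to estimates as well as true parameters, but we have not analyzed sampling error or run numerical experiments. The constant 41 has not been optimized.

The unbounded loss on trees requires ill-conditioning, since Theorem 4 applies to forests with $d=1$. On graphs of bounded pathwidth, no amount of ill-conditioning can produce it.

Finally, the exponent $\alpha$ in Theorem 3 comes from the grid minor theorem and is small. We have not determined the exact order of $\Theta(G)$ for every graph. In particular, we do not know whether $\Theta(G)\asymp\sqrt{\mathrm{pw}(G)+1}$ holds for bounded-degree expanders.

---

# Supplementary Materials

For a real Hilbert space $\mathcal H$, we identify $\mathcal H\otimes\mathbb R^N$ with the linear maps $Z:\mathbb R^N\to\mathcal H$ under the Frobenius norm. Then $(A\otimes U)Z=AZU^\top$. An operator $K$ on $\mathcal H$ acts on this space as $K\otimes I$, and we again write $K$.

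## S1 Proof of Proposition 1 and a basic inequality

**Proof of Proposition 1.** All quantities in (2) are invariant under a change of coordinates, so assume $B_0=I$. Let $\theta_1$ be the minimum, $\theta_2$ the supremum, and $\theta_3\le\theta_2$ the supremum over symmetric $U_l$. We show that $\theta_2\le\theta_1\le\theta\le\theta_3$.

For a feasible point of the program, put $P_l^\pm=(X_l\pm A_l)/2\succeq0$. Then $A_l=P_l^+-P_l^-$ and $\sum_l(P_l^++P_l^-)\preceq tI$. For $P\succeq0$ and $\|U\|\le1$,
$$
|\langle\eta,(P\otimes U)\xi\rangle|\le\|P^{1/2}\eta\|\,\|P^{1/2}\xi\|.
$$
Summing and applying Cauchy–Schwarz gives $\theta_2\le\theta_1$. The choice $X_l=T^{-1}|TA_lT^\top|T^{-\top}$ gives $\theta_1\le\theta$.

The last inequality uses a determinant argument in the manner of Lewis (1978). For $T\in\mathbb R^{p\times p}$, let $U_l=\mathrm{sign}(TA_lT^\top)$. Then
$$
\sum_l\|TA_lT^\top\|_*=\Big\langle T^\top,\sum_lA_lT^\top U_l\Big\rangle\le\theta_3\|T\|_F^2.
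$$
For $t>\theta_3$, the function
$$
F(T)=\sum_l\|TA_lT^\top\|_*-t\|T\|_F^2+\log\det(TT^\top)
$$
therefore attains its maximum at an invertible $T$. Let $H$ be symmetric. Bounding each nuclear norm below by the trace against $U_l$ gives
$$
F\{(I+\epsilon H)T\}\ge F(T)+2\epsilon\,\mathrm{tr}\Big\{H\Big(\sum_l|TA_lT^\top|-tTT^\top+I\Big)\Big\}+O(\epsilon^2).
$$
Both signs of $\epsilon$ are allowed, so $\sum_l|TA_lT^\top|=tTT^\top-I$. Hence $\theta\le t$. Finally, $N=1$ in (2) gives $\nu\le\theta$. ∎

The next lemma is a form of the little Grothendieck inequality (see Pisier, 2012).

**Lemma S1.** *Let $A_l$ be operators on $\mathcal H$ with $\|\sum_lx_lA_l\|\le1$ on the cube. Let $\mathbf A=\sum_lA_l\otimes U_l$, where $\|U_l\|\le1$. For $a\in\mathcal H$, any linear map $Z$ from a Euclidean space to $\mathcal H$, and any finite-rank operator $K$ on $\mathcal H$,*
$$
\sum_l\|Z^\top A_la\|\le c_0\|Z\|_F\|a\|,\qquad \|\mathbf AK\|\le c_0\|K\|_F.
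$$

**Proof.** For a standard Gaussian vector $g$,
$$
\sum_l\|Z^\top A_la\|=c_0\,\mathbb E\sum_l|\langle Zg,A_la\rangle|\le c_0\|a\|\,\mathbb E\|Zg\|\le c_0\|a\|\|Z\|_F.
$$
Since $\langle Z,\mathbf A(a\otimes h)\rangle=\sum_l\langle Z^\top A_la,U_lh\rangle$, it follows that $\|\mathbf A(a\otimes h)\|\le c_0\|a\|\|h\|$. The singular value decomposition of $K$ gives $K\xi=\sum_r\sigma_ra_r\otimes h_r$, with $\|a_r\|=1$ and $\sum_r\|h_r\|^2\le\|\xi\|^2$. Thus
$$
\|\mathbf AK\xi\|\le c_0\sum_r\sigma_r\|h_r\|\le c_0\|K\|_F\|\xi\|.\qquad∎
$$

## S2 Proof of Theorem 1

By homogeneity, assume $\nu(\mathcal B)=1$. Put $w=\mathrm{pw}(G)+1$.

### Step 1: standardization preserves low rank across cuts

Take an optimal path decomposition, and number the vertices in order of the last bag containing them. Let $\partial_t$ be the set of vertices greater than $t$ that have a neighbor in $[t]$. These vertices lie in the last bag containing $t$, so $|\partial_t|\le w-1$.

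Apply Gram–Schmidt to $e_1,\dots,e_p$ in the inner product given by $B_0$, obtaining $u_1,\dots,u_p$. We may take $A_{l,jk}=u_j^\top B_lu_k$.

For $k>t$, the first $t$ coordinates of $B_0u_k$ vanish. The leading $t\times t$ block of $B_0$ is invertible, so $u_k|_{[t]}$ is a linear function of $u_k|_{\partial_t}$, and this function does not depend on $k$. For $j\le t$, the vector $B_lu_j$ is supported in $[t]\cup\partial_t$. Consequently, every row $(A_{l,jk})_{k>t}$ with $j\le t$ lies in the span of the vectors $(u_k(v))_{k>t}$, $v\in\partial_t$.

Reversing the order of the basis, we obtain
$$
\dim\mathrm{span}\{(A_{l,jk})_{j\le t}:\ l\in[q],\ k>t\}\le w-1\quad\text{for all }t. \tag{S1}
$$

### Step 2: state spaces

To allow exact bisection, embed $\mathbb R^p$ in $\mathcal H=L^2[0,p]$ by sending $e_j$ to the indicator of $[j-1,j]$. Extend each $A_l$ by zero on the orthogonal complement.

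For $s\in[0,p]$, let $M_s$ be multiplication by the indicator of $[0,s]$. Let $W_s$ be the orthogonal projection onto the joint range of the operators $M_sA_l(I-M_s)$, $l\in[q]$. These ranges are the state spaces of time-varying systems theory (Dewilde and van der Veen, 1998).

An element of the range of $W_s$ restricts on $[0,\lfloor s\rfloor]$ to a member of the space in (S1). It is constant on $[\lfloor s\rfloor,s]$ and zero afterwards. Thus $\mathrm{rank}\,W_s\le w$. By definition and transposition,
$$
(I-M_s)A_lM_s=(I-M_s)A_lW_s. \tag{S2}
$$
For $s\le u$, we have $M_sM_uA_l(I-M_u)=M_sA_l(I-M_s)(I-M_u)$. So $M_s$ maps the range of $W_u$ into that of $W_s$. For $s\le t\le u$, this gives
$$
M_sW_u=W_sW_u,\qquad W_sW_u=W_sM_tW_u=W_sW_tW_u. \tag{S3}
$$

For a possibly degenerate interval $J=[s,u]$, let $\sigma_1(J),\dots,\sigma_w(J)\in[0,1]$ be the $w$ largest singular values of $W_sW_u$. Define
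$$
\phi(J)=\sum_r\sigma_r^2,\qquad\gamma(J)=\sum_r\big(1-\sqrt{1-\sigma_r^2}\big),\qquad\psi(J)=\sum_r\sigma_r\sqrt{1-\sigma_r^2}.
$$
By (S3), enlarging $J$ cannot increase any $\sigma_r(J)$. Hence $\phi$ and $\gamma$ are nonincreasing under enlargement and take values in $[0,w]$.

**Lemma S2.** *For adjacent intervals $J=[s,t]$ and $J'=[t,u]$,*
$$
\|W_u(M_t-M_s)\|_*\le\phi(J')-\phi(J\cup J')+\psi(J')+\psi(J\cup J'), \tag{S4}
$$
$$
\psi(J\cup J')\le2\gamma(J)+2\gamma(J')-4\gamma(J\cup J'). \tag{S5}
$$

**Proof.** Write $W=W_u$. The triangle inequality gives
$$
\|(M_t-M_s)W\|_*\le\mathrm{tr}\{W(M_t-M_s)W\}+\|(I-W)M_tW\|_*+\|(I-W)M_sW\|_*.
$$
By (S3), the nonzero eigenvalues of $WM_tW$ are the nonzero $\sigma_r(J')^2$. The Gram operator of $(I-W)M_tW$ is $WM_tW-(WM_tW)^2$, so $\|(I-W)M_tW\|_*=\psi(J')$. The same statements hold for $M_s$ and $J\cup J'$. This proves (S4).

By (S3), $W_sW_u=(W_sW_t)(W_tW_u)$. Hölder's inequality for Schatten norms and the arithmetic–geometric mean inequality give, for each integer $n\ge1$,
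$$
\sum_r\sigma_r(J\cup J')^n\le\tfrac12\sum_r\sigma_r(J)^{2n}+\tfrac12\sum_r\sigma_r(J')^{2n}.
$$
The power series of $g(z)=1-\sqrt{1-z}$ has nonnegative coefficients and converges on $[0,1]$. Therefore
$$
\sum_rg\{\sigma_r(J\cup J')\}\le\tfrac12\{\gamma(J)+\gamma(J')\}.
$$
To obtain (S5), subtract $\gamma(J\cup J')$ and use, for $0\le\sigma\le1$,
$$
g(\sigma)-g(\sigma^2)=\sqrt{1-\sigma^2}\,\{1-(1+\sigma)^{-1/2}\}\ge\tfrac14\sigma\sqrt{1-\sigma^2}.\qquad∎
$$

### Step 3: summing over all scales

Consider any sequence of partitions $0=z_{j,0}\le\dots\le z_{j,2^j}=p$, $j\ge0$, with $z_{j+1,2i}=z_{j,i}$. Let $J_{j,i}=[z_{j,i-1},z_{j,i}]$, and let $D_{j,i}$ be multiplication by its indicator. For $1\le i<2^j$, put
$$
K_{j,i}=W_{z_{j,i+1}}D_{j,i},\qquad\rho_{j,i}=\|K_{j,i}\|_*.
$$
Thus $K_{j,i}$ retains the part of a function on $J_{j,i}$ that can interact with points beyond the next interval.

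**Lemma S3.** *For every such sequence of partitions, $\sum_{j\ge1}2^{-j}\sum_{i<2^j}\rho_{j,i}\le26w$.*

**Proof.** For an interval function $F$, set
$$
a_j(F)=2^{-j}\sum_{i\le2^j}F(J_{j,i}),\qquad b_j(F)=2^{-j}\sum_{i<2^j}F(J_{j,i}\cup J_{j,i+1}).
$$
At level $j+1$, the unions of two siblings are exactly the intervals of level $j$. Each remaining adjacent pair lies inside the corresponding adjacent pair of level $j$. For $F\in\{\phi,\gamma\}$, monotonicity therefore gives $2b_{j+1}(F)\ge a_j(F)+b_j(F)$. It also gives $b_j(F)\le a_j(F)\le w$. Hence
$$
0\le a_j(F)-b_j(F)\le2\{b_{j+1}(F)-b_j(F)\},
$$
and telescoping yields $\sum_j\{a_j(F)-b_j(F)\}\le2w$.

By (S5), $b_j(\psi)\le4\{a_j(\gamma)-b_j(\gamma)\}$, so $\sum_jb_j(\psi)\le8w$. Keeping only sibling pairs shows that $a_j(\psi)\le2b_{j+1}(\psi)$, so $\sum_ja_j(\psi)\le16w$. Finally, (S4) gives
$$
2^{-j}\sum_{i<2^j}\rho_{j,i}\le a_j(\phi)-b_j(\phi)+a_j(\psi)+b_j(\psi).
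$$
The sum over $j$ is at most $2w+16w+8w$. ∎

### Step 4: adaptive bisection

Fix symmetric $U_l$ with $\|U_l\|\le1$. Let $\mathbf A=\sum_lA_l\otimes U_l$, and let $\xi_0\in L^2([0,p];\mathbb R^N)$ be a unit vector. By Proposition 1, it suffices to show that $|\langle\xi_0,\mathbf A\xi_0\rangle|\le41\sqrt w$.

We construct the partitions together with vectors $\xi_j$. Given level $j-1$, split each interval into two that carry equal parts of $\int\|\xi_{j-1}(z)\|^2dz$. This defines level $j$ and the operators $K_{j,i}$. Put
$$
S_{j,i}=(K_{j,i}^\top K_{j,i})^{1/2},\qquad S_j=\sum_{i<2^j}S_{j,i},\qquad\xi_j=(I-S_j)\xi_{j-1}.
$$
Since $0\preceq S_{j,i}\preceq D_{j,i}$, the operator $I-S_j$ is a contraction that commutes with each $D_{j,i}$. By induction,
$$
\|D_{j,i}\xi_j\|^2\le\|D_{j,i}\xi_{j-1}\|^2\le2^{-j}. \tag{S6}
$$
Let $\varepsilon_{j,i}=\|S_{j,i}^{1/2}\xi_{j-1}\|$. Because $S_j\preceq2S_j-S_j^2$,
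$$
\sum_{j,i}\varepsilon_{j,i}^2\le\sum_j(\|\xi_{j-1}\|^2-\|\xi_j\|^2)\le1. \tag{S7}
$$
Write $K_{j,i}=VS_{j,i}$ with $\|V\|\le1$, and note that $\|S_{j,i}^{1/2}\|_F^2=\rho_{j,i}$. Lemma S1, applied to $VS_{j,i}^{1/2}$ and to $S_{j,i}^{1/2}$, gives
$$
\max\{\|\mathbf AK_{j,i}\xi_{j-1}\|,\ \|\mathbf AS_{j,i}\xi_{j-1}\|\}\le c_0\sqrt{\rho_{j,i}}\,\varepsilon_{j,i}. \tag{S8}
$$

We now separate near and far interactions, as in the fast multipole method (Greengard and Rokhlin, 1987). Define
$$
\mathbf A_j=\sum_{|i-i'|\le1}D_{j,i'}\mathbf AD_{j,i},\qquad E_j=\langle\xi_j,\mathbf A_j\xi_j\rangle.
$$
Then $\mathbf A_0=\mathbf A$. Since $\mathbf A_j$ is symmetric,
$$
E_{j-1}-E_j=\langle\xi_{j-1},(\mathbf A_{j-1}-\mathbf A_j)\xi_{j-1}\rangle+\langle\xi_{j-1}+\xi_j,\mathbf A_jS_j\xi_{j-1}\rangle. \tag{S9}
$$

The operator $\mathbf A_{j-1}-\mathbf A_j$ is a sum of certain blocks $D_{j,i'}\mathbf AD_{j,i}$ with $i'\in\{i+2,i+3\}$, together with their transposes. By (S2) at $s=z_{j,i+1}$, each such block equals $D_{j,i'}\mathbf AK_{j,i}$. By (S6) and (S8), the first term of (S9) has absolute value at most
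$$
2\sqrt2\,c_0\sum_i\sqrt{2^{-j}\rho_{j,i}}\,\varepsilon_{j,i}.
$$
For the second term, $\mathbf A_jS_{j,i}=\sum_{i':|i'-i|\le1}D_{j,i'}\mathbf AS_{j,i}$ involves at most three intervals. The same bound therefore holds with $2\sqrt3$ in place of $2\sqrt2$.

The operator $\mathbf A$ has a matrix-valued kernel bounded in norm by some finite $\beta$. Writing $|J|$ for length, (S6) gives
$$
|E_j|\le\beta2^{-j}\sum_{|i-i'|\le1}\sqrt{|J_{j,i}||J_{j,i'}|}\le3\beta p\,2^{-j}\longrightarrow0.
$$
Since $(2\sqrt2+2\sqrt3)c_0<8$, summing (S9) and using Cauchy–Schwarz, (S7) and Lemma S3 yields
$$
|E_0|\le8\Big(\sum_{j,i}2^{-j}\rho_{j,i}\Big)^{1/2}\Big(\sum_{j,i}\varepsilon_{j,i}^2\Big)^{1/2}\le8\sqrt{26w}<41\sqrt w.\qquad∎
$$

## S3 Constructions for the lower bounds

In this section we describe symmetric matrices by their quadratic forms.

**Lemma S4.** *Let $Q\succeq0$ and symmetric $B_0,\dots,B_q$ be supported on $G$, with $B_0$ positive definite on $\mathcal S=\ker Q$. Then the model restricted to $\mathcal S$ satisfies $\theta\le\Theta(G)\nu$. In particular, $\Theta(H)\le\Theta(G)$ for every minor $H$ of $G$.*

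**Proof.** Let $t$ exceed the value of $\nu$ for the restricted model. Each of the finitely many forms $tB_0+\sum_lx_lB_l$, $x\in\{\pm1\}^q$, is positive definite on $\mathcal S$. By a Schur complement argument, all become positive definite on $\mathbb R^p$ after adding $t\lambda Q$ with $\lambda$ large. Thus $(B_0+\lambda Q,B_1,\dots,B_q)$ is a model on $G$ with $\nu\le t$. It has a feasible point in (2) of value $t\Theta(G)$. Restricting this point to $\mathcal S$ proves the first claim.

A minor $H$ is represented by disjoint connected vertex sets of $G$. Let $Q$ be the sum of their graph Laplacians and the identity on the unused vertices. Then $\mathcal S$ consists of vectors that are constant on each set and zero elsewhere. Every form supported on $H$ is the restriction to $\mathcal S$ of a form supported on $G$. ∎

Call a model *bipartite* if, in some coordinates, its forms are $B_0=\|f\|^2+\|y\|^2$ and $B_l=2y^\top C_lf$. By Proposition 1, such a model satisfies
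$$
\nu=\max_x\Big\|\sum_lx_lC_l\Big\|,\qquad\theta\ge\Big\|\sum_lC_l\otimes U_l\Big\|\quad\text{whenever }\|U_l\|\le1. \tag{S10}
$$

Let $N$ be a power of two. Kronecker products of
$$
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}
$$
give $N^2$ orthogonal matrices $O_l$ such that the $O_l/\sqrt N$ form an orthonormal basis of $\mathbb R^{N\times N}$. Put $Y_l=N^{-3/2}O_l$. For $x$ in the cube and $Z\in\mathbb R^{N\times N}$,
$$
\Big\|\sum_lx_lY_l\Big\|_F\le1,\qquad\sum_lY_lZO_l^\top=N^{-1/2}\,\mathrm{tr}(Z)\,I. \tag{S11}
$$
The identity holds because $\sum_EEZE^\top$ is the same for every orthonormal basis $\{E\}$, and equals $\mathrm{tr}(Z)I$ for the matrix units.

### Trees

Let $m$ be a power of two, let $h\ge0$, and put $N=m2^{h+1}$. Take $m$ disjoint copies of the complete binary tree of height $h$. For each leaf $\omega$, add $N$ new vertices and join each to the $m$ copies of $\omega$. Call this graph $H_{m,h}$.

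It has at most $m4^{h+1}$ vertices and treewidth at most $2m-1$. For the latter, use one bag for all copies of a node and of its parent, and one bag for each new vertex and its neighbors.

The next lemma exploits an embedding inequality that holds for scalar weights and fails for matrix weights. A related phenomenon was studied by Nazarov et al. (2002).

**Lemma S5.** *There is a model on $H_{m,h}$ with $\nu\le C$ and $\theta\ge\sqrt{m(h+1)}$. When $h=0$, its intercept is $I$.*

**Proof.** Let $u_v\in\mathbb R^m$ collect the coordinates at the copies of node $v$. Let $y_\omega\in\mathbb R^N$ collect those at the new vertices for leaf $\omega$. Writing $|v|$ for depth, change coordinates to
$$
f_{\rm root}=u_{\rm root},\qquad f_v=2^{-|v|/4}(u_v-u_{{\rm parent}(v)}).
$$
Pad $f=(f_v)$ with $m$ zeros so that it lies in $\mathbb R^N$. If $\omega_j$ is the ancestor of $\omega$ at depth $j$, then
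$$
u_\omega=L_\omega f:=\sum_{j=0}^h2^{j/4}f_{\omega_j},
$$
where $L_\omega\in\mathbb R^{m\times N}$ ignores the padding. The forms
$$
B_0=\|f\|^2+\|y\|^2,\qquad B_l=2\cdot2^{-h/2}\sum_\omega y_\omega^\top Y_lL_\omega^\top u_\omega,\quad l\in[N^2],
$$
are supported on $H_{m,h}$ in the coordinates $(u,y)$. The model is bipartite, with $C_lf=(2^{-h/2}Y_lL_\omega^\top L_\omega f)_\omega$.

*Upper bound on $\nu$.* Let $\mathbb E$ denote the average over leaves. We claim that
$$
\mathbb E\|L_\omega f\|^4\le C\|f\|^4. \tag{S12}
$$
Put $\alpha_j^2=\sum_{|v|=j}\|f_v\|^2$ and $g_j(\omega)=2^{j/4}\|f_{\omega_j}\|$. Then $\max_\omega g_j\le2^{j/4}\alpha_j$ and $(\mathbb Eg_j^2)^{1/2}=2^{-j/4}\alpha_j$. For $j_1\le j_2\le j_3\le j_4$, use the first bound on two factors and Cauchy–Schwarz on the other two:
$$
\mathbb E\prod_{i=1}^4g_{j_i}\le2^{(j_1+j_2-j_3-j_4)/4}\prod_i\alpha_{j_i}\le2^{-(j_4-j_1)/4}\prod_i\alpha_{j_i}.
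$$
For fixed gaps $j_{i+1}-j_i$, Hölder's inequality bounds the sum of $\prod_i\alpha_{j_i}$ over $j_1$ by $\sum_j\alpha_j^4\le\|f\|^4$. Summing over gaps and orderings proves (S12) with $C=24(1-2^{-1/4})^{-3}$.

Let $r_1,\dots,r_N$ be the rows of $\sum_lx_lY_l$. By Cauchy–Schwarz, (S12) and (S11),
$$
\Big\|\sum_lx_lC_lf\Big\|^2=\sum_i\mathbb E\langle L_\omega r_i,L_\omega f\rangle^2\le C\sum_i\|r_i\|^2\|f\|^2\le C\|f\|^2.
$$

*Lower bound on $\theta$.* Let $Z$ be diagonal, with entries $2^{-|v|/2}$ on the $m$ coordinates of $f_v$ and zero on the padding. Then $\|Z\|_F^2=m(h+1)$, and $\mathrm{tr}(L_\omega^\top L_\omega Z)=m(h+1)$ for every leaf. By (S11), $(\sum_lC_l\otimes O_l)Z$ has Frobenius norm $m(h+1)$. Now apply (S10). ∎

### Planar graphs

Let $\Gamma_m$ be the $(m+1)\times(m+1)$ grid with an extra vertex in each unit square, joined to its four corners. This graph is planar and has at most $2(m+1)^2$ vertices.

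**Lemma S6.** *If $m$ is a power of two, then $\Theta(\Gamma_m)\ge\sqrt m$.*

**Proof.** Write $u_{ij}$ for the grid coordinates and $v_{ij}$ for the extra ones. The form
$$
Q=\sum_{i,j\le m}\{(v_{ij}-u_{ij}+u_{i+1,j})^2+(v_{ij}-u_{i,j+1}+u_{i+1,j+1})^2\}
$$
is supported on $\Gamma_m$, because each square involves a triangle. Let $E\in\mathbb R^{(m+1)\times m}$ have orthonormal columns orthogonal to $\mathbf 1$. The kernel of $Q$ is parametrized by $u_{ij}=\mu+(Ea)_i+(Eb)_j$, with $\mu\in\mathbb R$ and $a,b\in\mathbb R^m$.

Take $N=m$ in (S11), and define the diagonal forms
$$
B_0=(m+1)^{-1}\sum_{i,j}u_{ij}^2,\qquad B_l=\sum_{i,j}(EY_lE^\top)_{ij}u_{ij}^2.
$$
The rows and columns of $EY_lE^\top$ sum to zero. On $\ker Q$, these forms therefore equal $(m+1)\mu^2+\|a\|^2+\|b\|^2$ and $2a^\top Y_lb$. By (S10) and (S11) with $Z=I$, the restricted model has $\nu\le1$ and $\theta\ge\sqrt m$. Lemma S4 completes the proof. ∎

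## S4 Proofs of Theorems 2 and 3

We use the following results from graph theory.

- **(G1)** A graph of treewidth $t-1$ has pathwidth at most $th+1$ or contains a subdivision of a complete binary tree of height $h+1$ (Groenland et al., 2020, Theorem 1.1).
- **(G2)** For an absolute $\delta>0$, every graph of treewidth $k$ has a square grid minor of side at least $ck^\delta$ (Chekuri and Chuzhoy, 2016).
- **(G3)** Every planar graph with $n$ vertices is a minor of a square grid of side at most $Cn$ (Robertson et al., 1994).
- **(G4)** Every planar graph with $n$ vertices has a set of at most $C\sqrt n$ vertices whose removal leaves components of size at most $2n/3$ (Lipton and Tarjan, 1979).

Bounded parameter values below are covered by $\Theta\ge1$, and we add isolated vertices whenever needed.

Let $b(G)$ be the largest height of a complete binary tree that is a minor of $G$. The graph $H_{1,h}$ is a minor of the complete binary tree of height $2h+1$: contract the non-leaf vertices of each subtree rooted at depth $h$. Lemmas S4 and S5, together with (G1), give
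$$
\Theta(G)\ge c\sqrt{b(G)+1},\qquad\mathrm{pw}(G)\le\{\mathrm{tw}(G)+1\}\,b(G)+1. \tag{S13}
$$

**Proof of Theorem 2.** *Part 1.* Forests have treewidth at most one, so the claim follows from (S13) and Theorem 1.

*Part 2.* The graph $H_{m,0}$ has $3m$ vertices. By Lemma S5, the complete graph on $k+1$ vertices therefore has loss at least $c\sqrt k$. The band graph contains this clique and has pathwidth $k$.

*Part 3.* In a graph of treewidth at most $k$, some bag of an optimal tree decomposition separates the graph into components with at most half the vertices. Concatenate path decompositions of the components and add this separator to every bag. Recursing until at most $k+1$ vertices remain gives
$$
\mathrm{pw}(G)+1\le(k+1)\big[1+\lceil\log_2\{p/(k+1)\}\rceil\big].
$$
Theorem 1 now gives the upper bound.

For the lower bound, let $m$ be the largest power of two with $2m-1\le k$, so that $k/4<m\le k$. If $p\ge4m$, apply Lemma S5 with $h+1=\lfloor\log_4(p/m)\rfloor$. Otherwise $p<4k$, and the clique from part 2 suffices.

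*Part 4.* The same recursion with (G4) gives $\mathrm{pw}(G)\le C\sqrt p$ for planar $G$. Theorem 1 gives the upper bound, and Lemma S6 gives the lower bound. ∎

**Proof of Theorem 3.** By (G2) and (G3), $G$ contains as a minor every planar graph with at most $c\,\mathrm{tw}(G)^\delta$ vertices. Lemmas S4 and S6 then give $\Theta(G)\ge c\{\mathrm{tw}(G)+1\}^{\delta/4}$. Combining this with (S13),
$$
\mathrm{pw}(G)+1\le C\,\Theta(G)^{2+4/\delta}.
$$
This is the lower bound, with $\alpha=\delta/(2\delta+4)$. The upper bound is Theorem 1. ∎

## S5 Proof of Theorem 4

For parts 1 and 2, rescale so that $\lambda_{\max}(B_0)=1$ and $\nu=1$. Then $\|\sum_lx_lB_l\|\le1$ on the cube and $I\preceq\kappa B_0$. By the definition of $\tau$ and the program in (2), it suffices to treat $B_0=I$ with $\nu\le1$.

*Part 1.* We split the edges by orientation, as in the theory of Schur bounded patterns (Davidson and Donsig, 2007). Let $\mathbf B=\sum_lB_l\otimes U_l$ for symmetric $U_l$ with $\|U_l\|\le1$. Let $P_j$ be the coordinate projection onto the out-neighbors of $j$. Then
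$$
\mathbf B=\mathbf D+\mathbf T+\mathbf T^\top,\qquad\mathbf T=\sum_jP_j\mathbf Be_je_j^\top,
$$
where the block diagonal part satisfies $\|\mathbf D\|\le\max_j\sum_l|B_{l,jj}|\le1$. Since $\sum_jP_j\preceq dI$, Lemma S1 gives
$$
|\langle\eta,\mathbf T\xi\rangle|\le c_0\sum_j\|P_j\eta\|\,\|e_je_j^\top\xi\|\le c_0\sqrt d\,\|\eta\|\|\xi\|.
$$
By Proposition 1, $\theta\le1+2c_0\sqrt d=1+\sqrt{2\pi d}$.

*Part 2.* Each row of $B_l$ has at most $\Delta+1$ nonzero entries. Cauchy–Schwarz in each row gives $B_l^2\preceq(\Delta+1)\,\mathrm{diag}_j(\|B_le_j\|^2)$. The square root is operator monotone, so
$$
|B_l|\preceq\sqrt{\Delta+1}\,\mathrm{diag}_j(\|B_le_j\|).
$$
Apply the first inequality of Lemma S1 with $a=e_j$ and $Z$ the projection onto $j$ and its neighbors. It gives $\sum_l\|B_le_j\|\le c_0\sqrt{\Delta+1}$. Hence $\sum_l|B_l|\preceq c_0(\Delta+1)I$.

*Part 3.* The first model is that of Lemma S5 on $H_{r,0}$, which has maximum degree $2r$.

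For the second, consider the plane over the field with $r$ elements. Index its $r^2$ nonvertical lines by slope $a$ and intercept $b$. Let $R$ be their incidence matrix with the $r^2$ points, with rows indexed by lines. The incidence graph is $r$-regular. Distinct lines of equal slope are disjoint and lines of different slopes meet once, so
$$
RR^\top=rI+\mathbf 1\mathbf 1^\top-I_r\otimes\mathbf 1_r\mathbf 1_r^\top\preceq rI+\mathbf 1\mathbf 1^\top.
$$

Let $H$ be an $r\times r$ Hadamard matrix. For a slope $a$ and $k\in[r]$, let $D_{a,k}$ be diagonal, with entry $H_{bk}$ at the line $(a,b)$ and zero at lines of other slopes. Take the bipartite model with $B_0=I$ and $C_{a,k}=D_{a,k}R$.

For $x$ in the cube, $D=\sum_{a,k}x_{a,k}D_{a,k}$ satisfies $\|D\|\le r$ and $\|D\mathbf 1\|^2=r\|x\|^2\le r^3$. Thus
$$
\|DR\|^2\le r\|D\|^2+\|D\mathbf 1\|^2\le2r^3,
$$
and $\nu\le\sqrt2\,r^{3/2}$.

On the other hand, $C_{a,k}^\top C_{a,k}=r\Pi_a$, where $\Pi_a$ projects onto the functions that are constant on each line of slope $a$. The block of $|B_{a,k}|$ indexed by points is therefore $\sqrt r\,\Pi_a$. Every $\Pi_a$ fixes $\mathbf 1$, so summing over the $r^2$ covariates gives $\tau\ge r^{5/2}\ge r\nu/\sqrt2$. ∎
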